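\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Gap Between Observability and Controllability of Leaky-ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Ching, Azuma, and Akutsu select control nodes for a Leaky-ReLU network with positive weights by reversing its edges and selecting observation nodes. For linear networks, this conversion preserves the minimum number of nodes. We show that for Leaky-ReLU networks it can be wrong by a factor linear in the number $n$ of nodes, in either direction and for every negative slope $0<\alpha<1$. First, for all $n>K\ge2$, we construct a network of maximum outdegree $K$ that is controllable from one node, while its reversal needs $1+\lfloor (K-1)(n-1)/K\rfloor$ observation nodes, the largest number that their general bound allows. Second, for generic positive weights, we prove that if the reversal is observable from $m<n$ nodes, then $\lfloor (n+m-1)/2\rfloor$ control nodes suffice. When degrees are unrestricted, this bound is attained on an open set of parameters for all $n$ and $m$. In particular, one observation node can correspond to $\lfloor n/2\rfloor$ control nodes. A linear gap remains when all degrees equal two. As in their definitions, time horizons may depend on the states.
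\end{abstract}

\section{Introduction}
Choosing where to measure a network and choosing where to actuate it are usually treated as one problem. The reason is linear duality: a set of nodes controls a linear network exactly when it observes the network obtained by reversing all edges. Every bound or algorithm for one task then serves the other. For a nonlinear network, it is natural to ask how much the minimum number of observation nodes still says about the minimum number of control nodes.

For linear networks with generic weights, both numbers are determined by reachability and matchings \cite{lin,shields,liu}. This theory need not carry over to nonlinear dynamics. Small examples show that a controllable linearization is neither sufficient \cite{comment} nor necessary \cite{sunmotter} for controllability, and discrepancies between linear and nonlinear control have been found in empirical networks \cite{jiang}. Observability and forward accessibility of recurrent neural networks were characterized in \cite{albsontag,albdaipra} under independence assumptions on the activation. Controllability of a class of continuous-time conewise linear systems was characterized in \cite{camlibel}. These works do not bound one minimum node number in terms of the other.

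Networks with the Leaky rectified linear unit (Leaky-ReLU) and positive weights look like a favorable case, since the activation is bijective and the dynamics are monotone. Sun, Ching, Azuma, and Akutsu \cite{source} proved that such a network with $n$ nodes and maximum indegree $K$ needs at most
\begin{equation}\label{eq:source}
N+\left\lfloor\frac{(K-1)(n-N)}{K}\right\rfloor
\end{equation}
observation nodes, where $N$ counts the strongly connected components without outgoing edges. They showed that \eqref{eq:source} is the worst case and that one node is the best case. They then transferred both values to control nodes by edge reversal. Thus the two problems have the same extreme values over the class, but this leaves open whether they have similar values on the same network. Later work \cite{relu} shows that ReLU networks need $n/2$ nodes for finite-horizon observability. That bound comes from a loss of rank in the activation, which cannot occur for Leaky-ReLU.

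Let $q^*$ be the minimum number of control nodes of a network, and let $m^*$ be the minimum number of observation nodes of its reversal. We prove the following for every slope $0<\alpha<1$.
\begin{itemize}
\item[(i)] For all $n>K\ge2$, there is a network of maximum outdegree $K$ with $q^*=1$ and with $m^*$ equal to \eqref{eq:source} for $N=1$. The best case for control and the worst case for observation therefore occur together (Theorem~\ref{thm:easy}).
\item[(ii)] On every graph, for generic positive weights and all biases, $q^*\le\lfloor(n+m^*-1)/2\rfloor$ whenever $m^*<n$ (Theorem~\ref{thm:upper}). For all $1\le m^*<n$, there is a graph on which equality holds for an open set of parameters (Theorem~\ref{thm:lower}). For $m^*=1$, every single node observes the reversal, yet no set of fewer than $\lfloor n/2\rfloor$ nodes controls the network.
\item[(iii)] The graphs attaining (ii) contain large cliques, but a linear gap persists at bounded degree. For infinitely many $n$, there are open sets of networks with $m^*=1$ and $q^*\ge n/4$ at degree two, and with $m^*=1$ and $q^*\ge(\frac12-O(\frac1K))n$ at degree $K$ (Proposition~\ref{prop:degree}).
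\end{itemize}
These results do not contradict the class-wide bounds of \cite{source}. They show that the duality used there cannot be strengthened, even up to a constant factor, to one between minimum node sets.

\section{Problem Formulation}
Fix $0<\alpha<1$, and let $\rho(s)=\max(s,\alpha s)$ act on vectors entrywise. This map is bijective, Lipschitz, and positively homogeneous. We write $\llbracket a,b\rrbracket=\{a,\ldots,b\}$, $\one$ for the all-ones vector, $e_i$ for a unit vector, and $\|\cdot\|$ for the $\ell_1$ norm. Subvectors and submatrices are denoted by $x_X$ and $A_{X,Y}$. Inequalities between arrays are entrywise.

Let $G=(V,E)$ be a directed graph with $V=\llbracket1,n\rrbracket$. Loops are allowed and count toward degrees. A \emph{Leaky-ReLU network} $(A,b)$ on $G$ is the system
\[
x(t+1)=\rho(Ax(t)+b),
\]
where $b\in\R^n$, $A_{ij}>0$ if $(j,i)\in E$, and $A_{ij}=0$ otherwise. Its \emph{reversal} is $(A^\top,b)$. A \emph{top SCC} is a strongly connected component with no outgoing edge. We use the definitions of \cite[Section 2]{source}, which impose no uniform horizon.
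\begin{itemize}
\item \textbf{Observation nodes.} A network is observable from $S\subseteq V$ if distinct initial states give distinct sequences $(x_S(t))_{t\ge0}$. We let $m^*$ be the least size of such a set for the \emph{reversal}.
\item \textbf{Control nodes.} A network is controllable from $S$ if, when $x_S(t)$ may be assigned freely for $t\ge1$, every state can be steered to every state in finitely many steps. We let $q^*$ be the least size of such a set for $(A,b)$.
\end{itemize}
The word ``controllable'' has the same meaning for the auxiliary systems below.

We often use the preactivation $p=\rho^{-1}(x)$ as the state. With $U=V\setminus S$, the network is controllable from $S$ provided that
\begin{equation}\label{eq:reduced}
p_U(t+1)=A_{U,U}\,\rho(p_U(t))+A_{U,S}\,x_S(t)+b_U
\end{equation}
is controllable with input $x_S$. Indeed, one steers \eqref{eq:reduced} from time $1$ on and assigns the target value to $x_S$ at the final time.

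A property holds for \emph{generic} weights if it holds outside the zero set of a nonzero polynomial in the edge weights. A pair $(P,Q)$ satisfies the \emph{Kalman condition} if $[Q,PQ,P^2Q,\ldots]$ has full row rank. We use Lin's theorem in the following form \cite{lin,shields}. Suppose that
\begin{itemize}
\item[(L1)] every node is reachable from $S$ in $G$, and
\item[(L2)] the nodes of $U$ can be assigned pairwise distinct in-neighbors.
\end{itemize}
Then, for generic weights, $(A,I_{V,S})$ satisfies the Kalman condition, and equivalently so does $(A_{U,U},A_{U,S})$. If $G$ is strongly connected and is covered by disjoint cycles, then every single node satisfies (L1) and (L2).

\section{Optimal Gap When Control Is Easier than Observation}
In this section, put
\[
w=\alpha^{-1/2}>1,\qquad \sigma=-w\rho .
\]
The function $\sigma$ has slope $-w$ on the positive half-line and slope $-1/w$ on the negative half-line. Hence $\sigma(\sigma(s))=s$.

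The idea can be seen on three nodes, joined in both directions by edges of weight $w$. If node $1$ is controlled, then $h=p_3-p_2$ obeys $h(t+1)=b_3-b_2-\theta(t)h(t)$, where $\theta(t)\in[1/w,w]$ is the slope of a chord of $w\rho$. The input does not appear in this equation. However, it shifts $p_2$ and $p_3$ together relative to the kink, and so it selects $\theta(t)$. An observer has no such freedom. From a large positive state the network stays in one linear region, where node $1$ cannot see $h$.

\begin{theorem}\label{thm:easy}
Let $K\ge2$, $N\ge1$, and $n\ge N+K$. There is a Leaky-ReLU network with $n$ nodes, maximum outdegree $K$, and all edge weights equal to $\alpha^{-1/2}$, whose reversal has $N$ top SCCs, such that
\[
q^*=N\qquad\text{and}\qquad m^*=N+\left\lfloor\frac{(K-1)(n-N)}{K}\right\rfloor .
\]
The value of $m^*$ is unchanged if the reversal is given any other biases.
\end{theorem}

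We need two lemmas. The first steers many nearly identical nodes with one bounded input.

\begin{lemma}\label{lem:twins}
Let $k\ge1$ and $\beta=(1,2,\ldots,k)^\top$, and consider
\[
y(t+1)=\sigma(y(t))+\beta+s(t)\one,\qquad y(t)\in\R^k,\quad s(t)\in\R .
\]
\begin{itemize}
\item[(a)] Under the constant input $-(k+1)$, all trajectories converge to one point, whose entries are negative.
\item[(b)] There is $R\ge k+1$ such that every state can be steered to every state with $|s(t)|\le R$.
\end{itemize}
\end{lemma}
(Proof) (a) Each coordinate is iterated by a map $f(y)=\sigma(y)-a$ with $a>0$. This map contracts $J=[-wa,0]$ into itself, with a negative fixed point. If $y<-wa$, then $f(y)>0$. If $y>0$, then $f(f(y))=y-a(1-1/w)>-a$. Thus every orbit enters $J$.

(b) Under the zero input, $\tilde y=y-\beta$ satisfies $\tilde y(t)=\sigma(\tilde y(t+1))-\beta$. By the argument for (a), all backward trajectories converge to one point. Hence there is a bounded set $\Omega$ such that every state can be steered into $\Omega$, and can be reached from $\Omega$, with $|s|\le k+1$. It remains to join $y(0)\in\Omega$ to $y^*\in\Omega$ with uniformly bounded inputs.

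At each time $t\ge1$, the preceding input lets us shift $y(t)$ by any multiple of $\one$. So it suffices to steer the differences $h_j=y_{j+1}-y_j$, $j\in\llbracket1,k-1\rrbracket$. One step sends $h_j$ to $1-\theta_jh_j$, where $\theta_j$ is the slope of $w\rho$ between $y_j$ and $y_{j+1}$. Two steps with slopes $\theta_j$ and $\theta'_j$ give
\[
h_j\longmapsto \theta_j\theta_j'h_j+1-\theta_j' .
\]
We use three kinds of two-step moves.
\begin{itemize}
\item \emph{Up.} Shift so that $\min_i y_i=0$ in the first step and $\max_i y_i=0$ in the second. This adds $1-1/w$ to every difference.
\item \emph{Down.} Use the opposite order. This subtracts $w-1$ from every difference.
\item \emph{Scale$_j$}, available when all differences exceed $w$. The entries of $y$ are then increasing. Placing $0$ between $y_j$ and $y_{j+1}$ gives any prescribed $\theta_j=\lambda_j\in[1/w,w]$, with $\theta_i=1/w$ for $i<j$ and $\theta_i=w$ for $i>j$. After this step all differences are negative. Now place $0$ between $y_j$ and $y_{j+1}$ so that $\theta_j'=1$. Then $\theta_i'=1/\theta_i$ for $i\ne j$. The move multiplies $h_j$ by $\lambda_j$ and adds a fixed constant to each other difference.
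\end{itemize}
Let $H$ be large. Starting at time $1$, apply Up $\lceil H/(1-1/w)\rceil$ times, then Scale$_1,\ldots,$ Scale$_{k-1}$, and then Down $\lceil H/(w-1)\rceil$ times. The constants in the following estimates depend only on $k$, $w$, and $\Omega$.

Just before Scale$_j$, the difference $h_j$ has a value $H_j=H+O(1)$. Its final value is $\lambda_jH_j-H+O(1)$. Neither error term depends on $\lambda_1,\ldots,\lambda_{k-1}$. Hence $h_j$ reaches its target for some $\lambda_j=1+O(1/H)$. With these factors, all differences are $H+O(1)$ before each Scale move. So one sufficiently large $H$ makes all moves admissible for all endpoints in $\Omega$. The last input shifts the state onto $y^*$.

At every intermediate time, the differences are uniformly bounded and $\min_i y_i\le0\le\max_i y_i$. Thus the states, and with them the inputs, are uniformly bounded. \qed

\medskip
The second lemma lets the same input serve another system simultaneously. It solves an unstable linear system backward in time, an idea familiar from stable inversion \cite{devasia}.

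\begin{lemma}\label{lem:parallel}
Let $z(t+1)=F(z(t))+s(t)e$ be a controllable system on $\R^d$ with scalar input. Suppose that $F(z)=Bz$ near $0$, where all eigenvalues of $B$ have modulus greater than $1$. Then, for all small $\varepsilon>0$, the system
\begin{equation}\label{eq:parallel}
z(t+1)=F(z(t))+s(t)e,\qquad y(t+1)=\sigma(y(t))+\varepsilon\beta+s(t)\one
\end{equation}
on $\R^d\times\R^k$ is controllable.
\end{lemma}
(Proof) By homogeneity, Lemma~\ref{lem:twins} applies to $y$ with the constant input $\bar s=-\varepsilon(k+1)$ and the bound $\varepsilon R$. Let $F(z)=Bz$ for $\|z\|<\delta$, and take $\varepsilon$ with $\varepsilon R\sum_{i\ge1}\|B^{-i}e\|<\delta$. The space $\mathcal K=\operatorname{span}\{e,Be,\ldots,B^{d-1}e\}$ is invariant under $B$ and $B^{-1}$. The point
\[
\bar z=-\bar s\sum_{i\ge1}B^{-i}e\in\mathcal K
\]
has norm less than $\delta$ and is an equilibrium for the input $\bar s$. Fix an initial state and a target $(z^*,y^*)$. We build the trajectory in three parts.

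\emph{Beginning.} Steer $z$ to $\bar z$. Then apply $\bar s$ until $y$ has negative entries and would keep them forever under $\bar s$. Next apply $\bar s+\eta_0,\ldots,\bar s+\eta_d$, where
\[
\sum_{t=0}^d\eta_t\zeta^{d-t}=(\zeta+1/w)\,\psi(\zeta)
\]
and $\psi$ is a polynomial of degree less than $d$. If $\psi$ is small, then both systems stay in their linear regions, where their matrices are $B$ and $-I/w$. The resulting state is $(\bar z+(B+I/w)\psi(B)e,\ y^1)$, with $y^1$ independent of $\psi$. Since $B+I/w$ is invertible on $\mathcal K$, we can reach $(z,y^1)$ for every $z\in\mathcal K$ close to $\bar z$.

\emph{End.} Choose inputs steering $z$ from $0$ to $z^*$. They act on $y$ by a bijection. Hence $(z^*,y^*)$ is reachable from $(0,y^2)$ for some $y^2$.

\emph{Middle.} For each integer $\nu\ge1$, Lemma~\ref{lem:twins}(b) gives inputs $s(0),\ldots,s(T-1)$, bounded by $\varepsilon R$, that begin with $\nu$ copies of $\bar s$ and steer $y^1$ to $y^2$. The sequence
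\[
z(t)=-\sum_{i=1}^{T-t}s(t+i-1)B^{-i}e,\qquad t\in\llbracket0,T\rrbracket,
\]
lies in $\mathcal K$ and has norm less than $\delta$. It satisfies $z(t+1)=Bz(t)+s(t)e$ and $z(T)=0$. So these inputs steer $(z(0),y^1)$ to $(0,y^2)$. Finally, $\|z(0)-\bar z\|\le2\varepsilon R\sum_{i>\nu}\|B^{-i}e\|$, which tends to $0$. For large $\nu$, the three parts therefore join. \qed

\medskip
\noindent(Proof of Theorem~\ref{thm:easy}) Adding an isolated node increases each of $n$, $N$, $q^*$, and $m^*$ by one, so we may assume $N=1$. Let $L=\lceil(n-1)/K\rceil$. The claimed value of $m^*$ is $n-L$.

Partition $V$ into blocks $V_1,\ldots,V_L$ with $|V_l|=K$ for $l<L$. Then $2\le|V_L|\le K+1$. Choose a \emph{gate} $g_l$ in each block. Join any two distinct nodes of a block in both directions. For $l<L$, add an edge from every node of $V_l$ to $g_{l+1}$. Give all edges weight $w$. The maximum outdegree is $K$, and $V_1$ is the only top SCC of the reversal.

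We first compute $m^*$ for arbitrary biases. Columns of $A+wI$ in the same block are equal, so $\ker(A^\top+wI)$ has dimension at least $n-L$. If $|S|<n-L$, this kernel contains a vector $v\neq0$ with $v_S=0$. Put $C=\max_i|b_i|/(w-1)$. Every node has an in-neighbor, so the set of states with all entries greater than $C$ is invariant, and the reversal is affine on it. Take $x(0)$ and $x(0)+v$ in this set. Their trajectories differ by $(-w)^tv$, which vanishes on $S$. Hence $m^*\ge n-L$.

Conversely, in the reversal the trajectories of $V_l$ determine that of $g_{l+1}$, and the trajectories of all but one node of $V_L$ determine that of the remaining node. So $g_2,\ldots,g_L$ and one non-gate node of $V_L$ may be left unobserved. Thus $m^*=n-L$.

We next choose biases that make the network controllable from $g_1$. Let $\mathcal N_l$ be the subnetwork on $V_l\cup\cdots\cup V_L$, written in preactivations, with the bias of $g_l$ replaced by a free input $u(t)$. We show by downward induction on $l$ that its other biases can be chosen so that
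\begin{quote}
$\mathcal N_l$ is controllable and, for some constant input, has an equilibrium with positive entries.
\end{quote}
Let $Y=V_l\setminus\{g_l\}$, $k=|Y|$, $y=p_Y$, and $\Sigma(t)=w\sum_{i\in V_l}x_i(t)$. Then
\[
y(t+1)=\sigma(y(t))+\Sigma(t)\one+b_Y ,
\]
and, if $l<L$, the input received by $\mathcal N_{l+1}$ is $\Sigma(t)+b_{g_{l+1}}$.

Suppose $l<L$. Let $\bar u$ be the constant input given by induction, and let $z$ be the deviation of $\mathcal N_{l+1}$ from its positive equilibrium. Near $z=0$ the dynamics are linear. Their matrix is block triangular, with diagonal blocks $w(\one\one^\top-I)$ and eigenvalues $-w$ and $(|V_i|-1)w$. Hence Lemma~\ref{lem:parallel} gives $\varepsilon>0$ for which \eqref{eq:parallel} is controllable. If $l=L$, omit $z$, take $\varepsilon=1$, and use Lemma~\ref{lem:twins} instead. Now set
\[
\bar y=\frac{\varepsilon\beta}{1+w},\qquad \bar\Sigma=w(1+\one^\top\bar y),\qquad
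b_Y=\varepsilon\beta-\bar\Sigma\one,\qquad b_{g_{l+1}}=\bar u-\bar\Sigma ,
\]
where the last definition is omitted if $l=L$. Then $(z,y)$ obeys \eqref{eq:parallel} with $s=\Sigma-\bar\Sigma$. For $t\ge1$, the input $u(t-1)$ sets $x_{g_l}(t)$, and hence $s(t)$, arbitrarily, without affecting $z(t)$ or $y(t)$. So we can steer $(z,y)$ to its target and set the gate at the final time. Moreover, $z=0$, $y=\bar y$, $x_{g_l}=1$ is an equilibrium for a suitable constant $u$. This completes the induction, and the case $l=1$ gives $q^*=1$. \qed

\begin{remark}
Both values in Theorem~\ref{thm:easy} are extreme. The value of $m^*$ equals the general upper bound \eqref{eq:source}. Also $q^*\ge N$ always holds, because a top SCC of the reversal receives no edge from the rest of $G$. For $N=1$ and $K=n-1$, the network is its own reversal, and it needs one control node but $n-1$ observation nodes. The lower bound on $m^*$ uses the equality of the weights, and we do not claim that it survives perturbation.
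\end{remark}

\section{Optimal Gap When Observation Is Easier than Control}
In the opposite direction, a gap can occur on an open set of parameters. We first prove an upper bound for generic weights, and then construct networks attaining it.

\begin{theorem}\label{thm:upper}
For every graph $G$, for generic positive weights and all biases, if $m^*<n$, then
\[
q^*\le\left\lfloor\frac{n+m^*-1}{2}\right\rfloor .
\]
\end{theorem}

The proof divides the uncontrolled nodes into subsystems of the form
\begin{equation}\label{eq:sub}
p(t+1)=P\rho(p(t))+Qu(t)+c(t),\qquad p(t)\in\R^r,\quad Q\ge0,
\end{equation}
where the sequence $c(t)$ is known in advance. Two kinds of subsystems occur, and the nonnegativity of $Q$ is used for both.

\begin{lemma}\label{lem:corank}
If $(P,Q)$ satisfies the Kalman condition and $\operatorname{rank}Q\ge r-1$, then \eqref{eq:sub} can be steered between any two states in exactly $T$ steps, for every $T\ge2$.
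\end{lemma}
(Proof) It suffices to treat $T=2$ and $\operatorname{rank}Q=r-1$. Let $\xi$ span the left kernel of $Q$. The range of $Q$ is not $P$-invariant, so $\xi^\top Pg\ne0$ for some column $g$ of $Q$. Choose $Qu(0)=sg$. Since $g\ge0$, we have $\rho(sg)=\rho(s)g$, and therefore
\[
\xi^\top p(2)=\rho(s)\,\xi^\top Pg+O(1)\qquad(s\to\pm\infty).
\]
By continuity, $\xi^\top p(2)$ takes every real value. The input $u(1)$ then moves $p(2)$ by any vector orthogonal to $\xi$. \qed

\begin{lemma}\label{lem:diagonal}
Let $P=\operatorname{diag}(d_1,\ldots,d_r)\ge0$. Suppose that the positive $d_i$ are distinct, that $Q$ has no zero row, and that the rows of $Q$ with $d_i=0$ are linearly independent. Then \eqref{eq:sub} can be steered between any two states in exactly $T$ steps, for every $T\ge r+2$.
\end{lemma}
(Proof) We first assume that all $d_i$ are positive, and use $r+1$ steps. Take $u(t)=s(t)\one$ and put $g=Q\one>0$. For $t\in\llbracket1,r\rrbracket$, temporarily replace $\rho(p(t))$ by $\theta_tp(t)$, where $\theta_t=1$ for odd $t$ and $\theta_t=\alpha$ for even $t$. The vectors $g,Pg,\ldots,P^{r-1}g$ form a basis by the Vandermonde determinant. So the modified system has a trajectory from the initial state to the target at time $r+1$.

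It remains to correct the signs along this trajectory. Write
\[
\prod_{j}(\zeta-d_j)=\sum_{t=0}^r\chi_t\zeta^{r-t},\qquad
\prod_{j\ne i}(\zeta-d_j)=\sum_{t=1}^r y_i(t)\zeta^{r-t},
\]
and put $y_i(0)=y_i(r+1)=0$. Then $y_i(t+1)=d_iy_i(t)+\chi_t$ for $t\in\llbracket0,r\rrbracket$. For $t\in\llbracket1,r\rrbracket$, the number $y_i(t)$ has the strict sign $(-1)^{t-1}$, whatever $i$ is. Let $\Theta_t=\theta_1\cdots\theta_{t-1}$. Adding $\Lambda\Theta_{t+1}\chi_t$ to each $s(t)$ adds $\Lambda\Theta_tg_iy_i(t)$ to $p_i(t)$ and leaves both endpoints unchanged. For large $\Lambda$, we obtain $\rho(p(t))=\theta_tp(t)$ for all $t\in\llbracket1,r\rrbracket$. The trajectory then solves \eqref{eq:sub}.

In general, choose the last input so that the coordinates with $d_i=0$ reach their targets. Given that input, the last step is a bijection on each other coordinate. Steer those coordinates to the required preimages by the first case. Extra steps can be inserted at the beginning. \qed

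\medskip
\noindent(Proof of Theorem~\ref{thm:upper}) Suppose that the reversal is observable from $S_0$, where $|S_0|=m<n$, and let $U_0=V\setminus S_0$. Then $S_0$ satisfies (L1), since otherwise some node never influences the outputs. The rows of $A_{U_0,V}$ are independent, since a vector $v\ne0$ with $v_{S_0}=0$ and $A^\top v=0$ would make $x(0)$ and $x(0)+v$ indistinguishable. Expanding a nonzero maximal minor gives (L2).

There are finitely many node sets. So it suffices to fix $S_0$ satisfying (L1) and (L2), and to find a set $S$ of at most $(n+m-1)/2$ nodes that controls the network for generic weights and all biases. Let $G_0$ be the simple undirected graph induced on $U_0$, ignoring directions and loops.

We first consider the case where $G_0$ has a perfect matching. Then $U_0$ is covered by $r=(n-m)/2$ disjoint edges of $G$. By (L1), one of them has an endpoint with an in-neighbor in $S_0$. Let $S$ consist of $S_0$ and the tails of the other $r-1$ edges. Then $|S|=(n+m-2)/2$ and $|U|=r+1$. There are $r$ disjoint edges from $S$ to $U$, so $A_{U,S}$ has generic rank at least $r$. Since $S$ also satisfies (L1) and (L2), Lemma~\ref{lem:corank} applies to \eqref{eq:reduced}.

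We next consider the case where $G_0$ has no perfect matching. A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching. The Gallai--Edmonds theorem, in the form of \cite[Theorem 2.2.3]{diestel}, gives $S_1\subseteq U_0$ such that $G_0-S_1$ has more than $|S_1|$ components, all of them factor-critical.

Let $C$ be a component with more than one node. Choose adjacent nodes $i,j\in C$ and perfect matchings of $C-i$ and $C-j$. Their symmetric difference contains an alternating path of even length from $i$ to $j$. Together with the edge $ij$, this path forms an odd cycle whose complement in $C$ is perfectly matched. Orient the edges of the cycle as edges of $G$. Since its length is odd, two consecutive edges form a directed path, and the other nodes of the cycle can be matched in consecutive pairs.

Hence $C$ is covered by disjoint directed paths, one with three nodes and the others with two. Let $S_C$ be the set of their first nodes, and let $U_C=C\setminus S_C$. Then $|S_C|=(|C|-1)/2$, and $A_{U_C,S_C}$ has generic rank $|U_C|-1$. The paths also show that $S_C$ satisfies (L1) and (L2) inside $C$. So $(A_{U_C,U_C},A_{U_C,S_C})$ generically satisfies the hypotheses of Lemma~\ref{lem:corank}.

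Let $S$ be the union of $S_0$, $S_1$, and all the sets $S_C$. If $G_0-S_1$ has $\nu>|S_1|$ components, then
\[
|S|=m+|S_1|+\frac{n-m-|S_1|-\nu}{2}\le\frac{n+m-1}{2}.
\]
Let $Z$ be the set of nodes forming one-node components. Apart from loops, they receive edges only from $S_0\cup S_1$. Each receives such an edge by (L1). For generic weights, the loop weights are distinct, and the rows of the loopless nodes are independent by (L2). So Lemma~\ref{lem:diagonal} lets $S_0\cup S_1$ steer $Z$ in $n+2$ steps. Fix these inputs. There are no edges between different components, so each $U_C$ now obeys a system \eqref{eq:sub} with input $x_{S_C}$ and known $c(t)$. Lemma~\ref{lem:corank} steers all of these systems in the same number of steps. \qed

\begin{remark}\label{rem:generic}
Genericity cannot be dropped. Let node $1$ feed nodes $2$ and $3$ with weight $1$, give both of them loops of weight $1/2$, and let $b=(0,1,-1)$. Node $1$ must be controlled. It does not suffice, because $x_2\ge x_3$ is invariant. In the reversal, node $1$ reveals $x_2+x_3$, and differences in these two coordinates eventually evolve with the distinct factors $1/2$ and $\alpha/2$. So $n=3$, $m^*=1$, and $q^*=2$.
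\end{remark}

We now show that Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
For all $1\le m<n$, there are a graph with $n$ nodes and a nonempty open set of positive weights and biases on which
\[
m^*=m\qquad\text{and}\qquad q^*=\left\lfloor\frac{n+m-1}{2}\right\rfloor .
\]
For $m=1$, the graph is complete with loops, and the reversal is observable from every single node.
\end{theorem}

Observability will follow from a simple sufficient condition.

\begin{lemma}\label{lem:obs}
Suppose that $A\ge0$ has spectral radius less than $1$, that $b>0$, and that $(A,I_{V,S})$ satisfies the Kalman condition. Then the reversal is observable from $S$.
\end{lemma}
(Proof) Since $\rho(s)\ge s$, every trajectory of the reversal satisfies $x(t)\ge(A^\top)^tx(0)+b$ for $t\ge1$. It is therefore eventually positive. Let $v(t)$ be the difference of two trajectories that agree on $S$. For large $t$ we have $v(t+1)=A^\top v(t)$, and so $v(t)=0$ by the Kalman condition. Whenever $v(t+1)=0$, injectivity of $\rho$ gives $A^\top v(t)=0$. Together with $v_S(t)=0$, the Kalman condition again gives $v(t)=0$. Hence $v(0)=0$. \qed

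\medskip
To see the obstruction to control, allow a negative weight for a moment. If $x_2(t+1)=\rho(x_2(t)+u(t))$ and $x_3(t+1)=\rho(x_3(t)-u(t))$, then $x_2+x_3$ never decreases. Related one-sided effects connect conewise linear systems with input-constrained linear systems \cite{camlibel}. We must produce such an effect with positive weights, and for all small control sets at once. The next lemma shows that the effect survives the addition of a large rank-one matrix, at the cost of one more uncontrolled node.

\begin{lemma}\label{lem:barrier}
Let $A_0\in\R^{n\times n}$, $\ell\in\R^n$, $\emptyset\ne X\subset V$, and $j\in V\setminus X$. Suppose that
\begin{itemize}
\item[(a)] the columns of $(A_0)_{X,V\setminus X}$ are linearly independent;
\item[(b)] $A_0^\top\xi=v+c\ell$ for some $c\in\R$ and some vectors $\xi,v$ vanishing outside $X$, with $\xi_i>0$ and $|v_i-\xi_i|\le\frac{1-\alpha}{4}\xi_i$ for $i\in X$;
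\item[(c)] $\pi(M)\in\R^n$ satisfies $\pi_j(M)\to\infty$ and $\pi_i(M)/\pi_j(M)\to0$ for $i\in X$, as $M\to\infty$.
\end{itemize}
Then, for every large $M$, the matrix $A_M=A_0+\pi(M)\ell^\top$ has a neighborhood with the following property. For all $A$ in it, all $0<\gamma\le1$, and all $b$, the system $(\gamma A,b)$ is not controllable from $V\setminus(X\cup\{j\})$.
\end{lemma}
(Proof) Put $\lambda=\frac{1+\alpha}{2}$ and $\kappa=\frac{1-\alpha}{8}\min_{i\in X}\xi_i$. Since $\rho(s)=\lambda s+\frac{1-\alpha}{2}|s|$ and $|\rho(s)|\le|s|$, condition (b) gives
\begin{equation}\label{eq:gain}
v^\top\rho(p)\ge\lambda\,\xi^\top p+2\kappa\|p_X\|\qquad(p\in\R^n).
\end{equation}
By (a), the continuous, positively homogeneous function $\|p_X\|+\|(A_0\rho(p))_X\|$ vanishes only at $p=0$. So there is $\kappa'>0$ with
\begin{equation}\label{eq:coercive}
\kappa\|p_X\|+\kappa\|(A_0\rho(p))_X\|\ge3\kappa'\|p\| .
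\end{equation}
Define
\[
W(p)=\xi^\top p+\kappa\|p_X\|+\kappa'|p_j| .
\]
This function is Lipschitz and positively homogeneous, and it depends only on the uncontrolled coordinates.

Given $p$, let $x=\rho(p)$, $p^+=A_Mx$, and $\Delta=\|p\|+|p_j^+|$. We have $\pi_j\ell^\top x=p_j^+-(A_0x)_j$. By (c), the numbers $\ell^\top x$ and $\pi_i\ell^\top x$, $i\in X$, are therefore $o(1)\Delta$ as $M\to\infty$, uniformly in $p$. Consequently,
\[
p_X^+=(A_0x)_X+o(1)\Delta,\qquad \xi^\top p^+=v^\top x+o(1)\Delta .
\]
Using \eqref{eq:gain}, $\lambda<1$, and then \eqref{eq:coercive}, we obtain for large $M$
\begin{align*}
W(p^+)-\lambda W(p)
&\ge\kappa\|p_X\|+\kappa\|(A_0x)_X\|+\kappa'|p_j^+|-\kappa'|p_j|-o(1)\Delta\\
&\ge2\kappa'\|p\|+\kappa'|p_j^+|-o(1)\Delta\ \ge\ \kappa'\|p\| .
\end{align*}
Since $W$ is Lipschitz, it follows that $W(A\rho(p))\ge\lambda W(p)$ for all $p$ and all $A$ close to $A_M$.

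Thus every controlled trajectory of $(\gamma A,b)$ satisfies $W(p(t+1))\ge\gamma\lambda W(p(t))-C$, where $C\ge0$ does not depend on the inputs. Starting from $p(0)=0$, we always have $W(p(t))\ge-C/(1-\gamma\lambda)$. On the other hand, $W(-s\sum_{i\in X}e_i)=-s\sum_{i\in X}(\xi_i-\kappa)$ tends to $-\infty$ as $s\to\infty$. Hence some states are not reachable from $0$. \qed

\medskip
\noindent(Proof of Theorem~\ref{thm:lower}) Adding $m-1$ isolated nodes reduces the theorem to the case $m=1$, $n\ge2$. Define a Cauchy matrix with alternating row signs by
\[
\Gamma_{ii}=0,\qquad \Gamma_{ik}=\frac{(-1)^{n-i}}{i-k}\quad(i\ne k).
\]
Take $A_0=I+\varepsilon\Gamma$ with $\varepsilon>0$, $\ell=\one$, and $\pi_i(M)=M^i$.

Let $S$ be any set with $|S|\le\lfloor n/2\rfloor-1$. Let $j$ be the largest node outside $S$, and put $Y=S\cup\{j\}$ and $X=V\setminus Y$. Then $1\le|Y|\le|X|$. We check the conditions of Lemma~\ref{lem:barrier}. Condition (c) holds by the choice of $j$. Condition (a) holds because $(A_0)_{X,Y}=\varepsilon\Gamma_{X,Y}$ and square Cauchy matrices are nonsingular.

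For (b), let $f(\zeta)=\prod_{i\in X}(\zeta-i)$ and $g(\zeta)=\prod_{k\in Y}(\zeta-k)$. Put $\xi_Y=0$ and
\[
\xi_i=(-1)^{n-i}\frac{g(i)}{f'(i)}\qquad(i\in X).
\]
The product $g(i)f'(i)=\prod_{k\ne i}(i-k)$ has sign $(-1)^{n-i}$, so $\xi_i>0$. For $k\in Y$, the polynomial $g_k(\zeta)=g(\zeta)/(\zeta-k)$ is monic of degree $|Y|-1\le|X|-1$. By Lagrange interpolation on $X$,
\[
(\Gamma^\top\xi)_k=\sum_{i\in X}\frac{g_k(i)}{f'(i)}
\]
is the coefficient of $\zeta^{|X|-1}$ in $g_k$. This coefficient is $1$ if $|X|=|Y|$ and $0$ otherwise. In either case it is a number $c_0$ independent of $k$. Hence $v=A_0^\top\xi-\varepsilon c_0\one$ vanishes on $Y$ and equals $\xi+O(\varepsilon)$. So (b) holds for small $\varepsilon$.

There are finitely many sets $S$. Choose $\varepsilon$ small enough for all of them, and then choose $M$ large enough for all of them and so that $A_M>0$. Lemma~\ref{lem:barrier} gives a bounded open neighborhood $\mathcal O$ of $A_M$, consisting of positive matrices, such that $q^*\ge\lfloor n/2\rfloor$ on $\gamma\mathcal O$ for all $0<\gamma\le1$ and all biases.

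Take $\gamma$ so small that all matrices in $\gamma\mathcal O$ have spectral radius less than $1$. Remove the exceptional zero sets of Theorem~\ref{thm:upper} and of Lin's theorem for each single node. A nonempty open set remains. For these weights and all $b>0$, Lemma~\ref{lem:obs} shows that every single node observes the reversal. Theorem~\ref{thm:upper} then gives $q^*=\lfloor n/2\rfloor$. \qed

\begin{remark}
In Theorems~\ref{thm:easy} and~\ref{thm:lower}, the linear network with the same weights needs exactly $m^*$ control nodes, as the same observability arguments and linear duality show. Thus, for any $0<\alpha<1$, replacing the identity activation by $\rho$ can lower the number of control nodes from $n-1$ to $1$, and it can raise that number from $1$ to $\lfloor n/2\rfloor$. The weights in both examples depend on $\alpha$.
\end{remark}

\section{Extension to Networks with Bounded Degrees}
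Theorem~\ref{thm:easy} holds for every degree bound $K\ge2$, whereas Theorem~\ref{thm:lower} uses a complete graph. Connecting small blocks in a ring gives sparse examples in the second direction as well.

\begin{proposition}\label{prop:degree}
Let $L\ge2$. In each of the following cases, there are a strongly connected graph and a nonempty open set of positive weights and biases on which $m^*=1$ and $q^*$ satisfies the stated bound.
\begin{itemize}
\item[(a)] $n=4L$, all indegrees and outdegrees equal $2$, and $q^*\ge n/4$.
\item[(b)] $K\ge5$, $n=(K-1)L$, the maximum indegree and outdegree equal $K$, and $q^*\ge\frac{K-4}{2(K-1)}\,n$.
\end{itemize}
\end{proposition}
(Proof) We use $L$ blocks, each of which receives outside edges only at one \emph{entry} node. If $S$ controls the whole network, then the nodes of $S$ in a block, together with its entry node, control that block. This follows by restricting trajectories to the block.

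(a) A block has nodes $1,2,3,4$ and entry node $1$. Before scaling and adding biases, its updates are
\begin{align*}
p_2(t+1)&=x_1(t)+x_2(t),\\
p_3(t+1)&=x_3(t)+x_4(t),\\
p_4(t+1)&=M\,(x_1(t)+x_4(t)).
\end{align*}
Let $A_0$ be this weight matrix for $M=0$. Lemma~\ref{lem:barrier} applies with $X=\{2,3\}$, $j=4$, $\ell=e_1+e_4$, $\pi(M)=Me_4$, $\xi=v=e_2+e_3$, and $c=1$. So the entry node alone does not control the block, and $S$ must meet every block. Join nodes $2$ and $3$ of each block to node $1$ of the next, cyclically. All degrees are then $2$. The cycle through all copies of nodes $1$ and $2$, together with the loops at nodes $3$ and $4$, covers the graph.

(b) Use the complete networks on $K-1$ nodes from the proof of Theorem~\ref{thm:lower} as blocks. Add one edge from each block to the next, cyclically. The loops cover the graph. Each block must contain at least $\lfloor(K-1)/2\rfloor-1\ge(K-4)/2$ nodes of $S$.

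In both cases, the bound holds on an open set of weights inside the blocks, for arbitrary weights between them, and after scaling by any $0<\gamma\le1$. Both graphs are strongly connected and are covered by disjoint cycles. For small $\gamma$, generic weights, and $b>0$, Lin's theorem and Lemma~\ref{lem:obs} give $m^*=1$. \qed

\section{Conclusions}
For Leaky-ReLU networks with positive weights, edge reversal preserves the best-case and worst-case node numbers, but it can change the number for an individual network by a factor linear in $n$. In one direction, the gap is as large as the bound of \cite{source} permits, for every degree bound $K\ge2$. In the other direction, for generic weights and unrestricted degrees, the exact worst case is $q^*=\lfloor(n+m^*-1)/2\rfloor$ for $m^*<n$.

Two questions remain in the second direction. We have not determined the worst case over exceptional weights, which can be larger by Remark~\ref{rem:generic}. For a fixed degree bound $K$, we also do not know whether the constants in Proposition~\ref{prop:degree} can be raised to $1/2$.

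\end{document}
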